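\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{fact}[thm]{Fact}

\newcommand\E{\mathrm{E}}
\newcommand\Cov{\mathrm{Cov}}
\newcommand\Var{\mathrm{Var}}
\newcommand\Ent{\mathrm{Ent}}
\newcommand\acc{\mathrm{acc}}
\newcommand\poly{\mathrm{poly}}
\newcommand\cA{\mathcal{A}}
\newcommand\cB{\mathcal{B}}
\newcommand\cC{\mathcal{C}}
\newcommand\class{\mathcal{I}(D_1,D_2,\epsilon)}
\newcommand\tP{\tilde{P}}

\title{Tight Lower Bounds for Learning\\ Loosely Connected Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Srikant and Ni showed that a $(D_1,D_2,\epsilon)$-loosely connected Markov random field on $p$ nodes can be learned from $n=O(\log p)$ samples in time $O(np^{D_1+D_2+2})$. Their conditional independence test minimizes over one conditioning set and maximizes over another. We show that, under the $\forall\exists$ Strong Exponential Time Hypothesis, this exponent is optimal for every $D_1$ and $D_2$: no algorithm runs in time $\poly(1/\epsilon)\,p^{D_1+D_2+2-\delta}$, even for fully observed Ising models with bounded coefficients. We also prove, with no hypothesis, that the number of tests needed is $p^{\max(D_1,D_2)+2}$ up to logarithmic factors. Thus the sizes of the two sets add in the exponent of the running time, but not in the exponent of the number of tests.
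\end{abstract}

\section{Introduction}

A Markov random field (MRF) describes $p$ random variables by a graph in which two variables are joined unless they are independent given all the others. Structure learning is the task of recovering this graph from samples. Many algorithms for it delete the edge $(i,j)$ as soon as they find a small set $S$ given which $X_i$ and $X_j$ look independent. This rule can delete true edges, because the dependence carried by an edge may be cancelled by the rest of the graph. Wu, Srikant and Ni \cite{WSN} therefore allow a second set $T$ to challenge $S$. Their algorithm CondST evaluates
\begin{equation}\label{eq:minmax}
\min_{|S|\le D_1}\ \max_{|T|\le D_2}\ \Delta(X_i;X_j|X_S,X_T)
\end{equation}
for each pair, where $\Delta$ measures conditional dependence. They call an MRF $(D_1,D_2,\epsilon)$-loosely connected if \eqref{eq:minmax} is at least $\epsilon$ on edges and at most $\epsilon/4$ on non-edges. Such a model is learned from $n=O(\log p)$ samples in time $O(np^{D_1+D_2+2})$, whatever its degrees.

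We ask whether the nested search is necessary. There is a reason for doubt. A non-edge is certified by one set $S$ together with all $T$, and an edge by one set $T$ for each $S$, so either answer has a certificate much shorter than the search. In fact we show that $O(p^{\max(D_1,D_2)+2})$ adaptively chosen tests always suffice, and that this number is optimal up to logarithmic factors.

Our main result is that this saving does not extend to the running time. Under the $\forall\exists$ Strong Exponential Time Hypothesis, the exponent $D_1+D_2+2$ cannot be lowered by any constant. This holds for every pair $(D_1,D_2)$, for both choices of $\Delta$ in \cite{WSN}, and for arbitrary algorithms that draw as many samples as they have time to read. The hard instances are Ising models with edge coefficients bounded above and below. For instance, when $(D_1,D_2)=(2,1)$, the optimal exponent is $5$ for time and $4$ for tests. The following informal example shows the source of the difficulty.

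\begin{example}\label{ex}
Let $X_i$ and $X_j$ be very noisy copies of a random sign, and let $X_b$, $b\in B$, be accurate copies of it. Every single node $b$ then nearly separates $i$ from $j$. Take another set of nodes $C$ and a $0/1$ matrix indexed by $B\times C$. Suppose we perturb the distribution so that $X_iX_jX_bX_c$ is biased exactly when the entry $(b,c)$ is $1$. Then $T=\{c\}$ defeats $S=\{b\}$ exactly at these entries, and \eqref{eq:minmax} with $D_1=D_2=1$ is small exactly when the matrix has a zero row. \qed
\end{example}

Three things are needed to turn this into a proof. A hard matrix must be written into the moments of a distribution with a large gap. The distribution must be realized by an Ising model without hidden nodes. Finally, the graph of this model must agree with \eqref{eq:minmax} on \emph{every} pair, including all auxiliary nodes, although the reduction cannot afford to find out what that graph is. For the first step we use a known communication protocol. The other two are handled by an embedding theorem (Theorem~\ref{thm:embed}), which is our main technical contribution.

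We note two limits of these results. First, the main bound excludes running times that are polynomial in $1/\epsilon$, as that of CondST with the mutual information test is. To get the full exponent for a \emph{constant} $\epsilon$ when $D_1,D_2\ge1$, we assume the hypothesis for formulas with linearly many clauses. Second, our models satisfy the formal definition of loose connectivity, which is all that the guarantee for CondST uses, but they contain large cliques. Their graphs can be identified from few samples only because loose connectivity is promised. The bounds therefore do not apply to the sparse graph families that motivated the definition. They show that a faster algorithm for those families must use more than the definition.

\subsection{Relation to Prior Work}

The test with minimization alone was analyzed by Anandkumar, Tan, Huang and Willsky \cite{ATHW} under a local separation assumption on the graph. Since \cite{WSN} appeared, exhaustive search has become unnecessary for Ising models of bounded degree, or of bounded total interaction at each node. These can be learned in time $\tilde O(p^2)$ \cite{Bresler,KM}; see also \cite{VMLC,HKM}. The guarantees deteriorate exponentially with the total interaction, so they do not cover all loosely connected Ising models. Our result shows that, under the hypothesis, no such speedup extends to that class.

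The closest lower bounds we know come from noisy parities. Bresler, Gamarnik and Shah \cite{BGS} prove a bound of $p^{d/2}$ for statistical algorithms on MRFs of degree $d$. Klivans and Meka \cite{KM} derive a bound of $p^{\Omega(t)}$ for interactions of order $t$ from the conjectured hardness of sparse parities. A noisy parity on $D_2+2$ nodes is loosely connected, so these constructions give $p^{\Omega(D_2)}$. They say nothing about $D_1$, and they are not Ising models. They also cannot give the exact exponent, since long parities can be found faster than by exhaustive search \cite{Valiant}. Moreover, Theorem~\ref{thm:testsupper} shows that no statistical query lower bound can reach the exponent $D_1+D_2+2$ when $D_1,D_2\ge1$. Hardness in the presence of hidden nodes is studied in \cite{BMV}. The number of tests is studied in \cite{KFP} for an oracle that reports separation in the graph, where no maximization is needed.

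The hypothesis we use is stated by Abboud, Bringmann, Hermelin and Shabtay \cite{ABHS}, following Bringmann and Chaudhury \cite{BC}. Several of our tools are borrowed. Lemma~\ref{lem:pcp} is a form of the distributed PCP of \cite{ARW}, built on the protocol of \cite{AW}, with the codes of \cite{Rubinstein} and the multiparty extension of \cite{KLM}. We prove it only to have the exact form we need. Imitating an edge by many paths of length two is a familiar device, used for structure learning in \cite{BM}. We also use isolation by subsampling \cite{VV}, the rounding argument of \cite{BF}, and the halving algorithm \cite{Littlestone} combined with short certificates as in \cite{Hegedus}.

Section~\ref{sec:prelim} collects definitions, and Section~\ref{sec:embed} constructs the Ising models. The running time is treated in Section~\ref{sec:time} and the number of tests in Section~\ref{sec:tests}. The longer proofs are in the appendices.

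\section{Preliminaries}\label{sec:prelim}

Throughout, $D_1,D_2\ge0$ are fixed, logarithms are natural, and
\[
k=D_1+D_2+2,\qquad D=\max(D_1,D_2).
\]

\subsection{Loosely Connected MRFs}

Let $P$ be a positive distribution on $\mathcal X^V$, where $\mathcal X$ is a fixed finite alphabet and $|V|=p$. Its graph $G=(V,E)$ contains $(i,j)$ unless $X_i\perp X_j|X_{V\setminus\{i,j\}}$. As in \cite{WSN}, $\Delta(X_i;X_j|X_R)$ is either the \emph{mutual information test} $I(X_i;X_j|X_R)$ or the \emph{probability test}
\[
\max_{x_i,x_j,x_j',x_R}|P(x_i|x_j,x_R)-P(x_i|x_j',x_R)|.
\]
The letters $S$ and $T$ denote subsets of $V\setminus\{i,j\}$ of size at most $D_1$ and $D_2$ respectively.

\begin{definition}[{\cite[Definition 3.2]{WSN}}]\label{def:loose}
An MRF is $(D_1,D_2,\epsilon)$-loosely connected if \eqref{eq:minmax} is at least $\epsilon$ for all $(i,j)\in E$ and at most $\epsilon/4$ for all $(i,j)\notin E$.
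\end{definition}

An algorithm \emph{learns} a class of MRFs if, given $p$ and i.i.d.\ samples from any member, it outputs the graph with probability at least $2/3$. It may read any coordinate of any sample at unit cost. With the mutual information test, CondST learns all $(D_1,D_2,\epsilon)$-loosely connected MRFs in time $O(\epsilon^{-4}p^k\log p)$ \cite[Fact 4.1 and Lemma 4.3]{WSN}.

\subsection{Ising Model}

An Ising model is a distribution on $\{\pm1\}^V$ of the form
\[
P(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i\Big).
\]
Its edges are the pairs with $J_{ij}\ne0$. We write $\class$ for the class of $(D_1,D_2,\epsilon)$-loosely connected Ising models with $\epsilon\le|J_{ij}|\le1$ on all edges and $|h_i|\le1$ at all nodes.

To treat the two tests together, define for any positive distribution $P$ on $\{\pm1\}^V$
\begin{align*}
\theta_P(u,v;x_R)&=\frac14\sum_{x_u,x_v}x_ux_v\log P(x_u,x_v,x_R),\qquad
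\Theta_P(u,v|R)=\max_{x_R}|\theta_P(u,v;x_R)|,\\
\Gamma_P(u,v|R)&=\max_{x_R}P(x_R)^2\,|\Cov(X_u,X_v|x_R)|.
\end{align*}
Here $4\theta_P$ is the conditional log odds ratio. A summand of $\log P$ that does not involve both $x_u$ and $x_v$ contributes nothing to it. Writing $P_{\pm\pm}$ for the four values of $P(x_u,x_v,x_R)$, we have
\begin{equation}\label{eq:cov}
P(x_R)^2\Cov(X_u,X_v|x_R)=4(P_{++}P_{--}-P_{+-}P_{-+})=4P_{+-}P_{-+}(e^{4\theta_P}-1).
\end{equation}
In particular, if the four conditional probabilities are $\frac14(1+O(t))$ for a small $t$, then
\begin{equation}\label{eq:nearunif}
\theta_P(u,v;x_R)=(1+O(t))\,\Cov(X_u,X_v|x_R).
\end{equation}

\begin{lem}\label{lem:sandwich}
The probability test lies between $\Gamma_P$ and $\Theta_P$. The mutual information test lies between $\Gamma_P^2/2$ and $\Theta_P^2$.
\end{lem}
\begin{proof}
Condition on $x_R$. Flipping $x_v$ changes the probability of $x_u$ by $|\Cov(X_u,X_v)|/\Var(X_v)$. This is at least $|\Cov(X_u,X_v)|$. It is at most $|\theta_P|$, since the logistic function is $\frac14$-Lipschitz. The mutual information is at least $\Cov(X_u,X_v)^2/2$ by Pinsker's inequality. It is at most the $\chi^2$-divergence, which equals $\Cov(X_u,X_v)^2/(\Var(X_u)\Var(X_v))\le\theta_P^2$. Now maximize or average over $x_R$.
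\end{proof}

\subsection{Complexity Hypotheses}

All hypotheses refer to randomized algorithms with bounded error, and $m$ is the number of variables of a formula.
\begin{itemize}
\item \emph{SETH} \cite{IP}. For every $\delta>0$ there is a $w$ such that satisfiability of $w$-CNF formulas cannot be decided in time $O(2^{(1-\delta)m})$.
\item \emph{$\forall\exists$-SETH} \cite[Hypothesis 1]{ABHS}. For every $\alpha\in(0,1)$ and $\delta>0$ there is a $w$ such that the truth of
\[
\forall x_1,\dots,x_{\lceil\alpha m\rceil}\ \exists x_{\lceil\alpha m\rceil+1},\dots,x_m:\ \phi(x),
\]
for a $w$-CNF formula $\phi$, cannot be decided in time $O(2^{(1-\delta)m})$.
\item \emph{Sparse $\forall\exists$-SETH}. The same holds for formulas with at most $Cm$ clauses, for some $C=C(\alpha,\delta)$.
\end{itemize}
The third implies the second. The second implies the first, by enumerating the universal variables. We do not know whether the second implies the third.

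We use the sparsification lemma \cite{IPZ} in the following form. For every $w$ and $\zeta>0$ there is a $C$ such that any $w$-CNF formula can be rewritten, in time $2^{\zeta m}\poly(m)$, as an OR of at most $2^{\zeta m}$ CNF formulas on the same variables, each with at most $Cm$ clauses.

\section{Hard Loosely Connected Ising Models}\label{sec:embed}

Let $U$ be the disjoint union of nonempty \emph{groups} $U_1,\dots,U_k$, each of size at most $N$. Put $\cB=\{3,\dots,D_1+2\}$ and $\cC=\{D_1+3,\dots,k\}$. A \emph{transversal} is a set with one node from each group. We write it as $(i,j,b,c)$, where $i\in U_1$, $j\in U_2$, $b\in\prod_{l\in\cB}U_l$ and $c\in\prod_{l\in\cC}U_l$. Pairs with one node in $U_1$ and one in $U_2$ are called \emph{target pairs}. We fix a small constant $\gamma\in(0,\frac12]$, depending only on $D_1$ and $D_2$, whose value is determined by the proofs.

\begin{definition}\label{def:encode}
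Let $g$ be a random vector in $[-1,1]^U$, and let $f(i,j,b,c)$ be the expected product of its coordinates on the transversal $(i,j,b,c)$. We say that $g$ encodes $H\subset U_1\times U_2$ with margin $\rho_0\in(0,1]$ if
\[
\min_b\max_c|f(i,j,b,c)|\quad
\begin{cases}\ge\rho_0&\text{for }(i,j)\in H,\\ \le\gamma\rho_0&\text{for }(i,j)\notin H.\end{cases}
\]
The set $H$ is almost trivial if $H$ or its complement has at most one element.
\end{definition}

Given $\rho_0$, we set
\[
\rho=\gamma\rho_0^2,\qquad\lambda=\rho^7,\qquad\tau=8^{-k}\rho^8/2,\qquad M=\lceil\rho^{-18}\log^4N\rceil.
\]
In this section and in Appendices \ref{app:loose} and \ref{app:ising}, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $D_1$ and $D_2$ but not on $\gamma$, $\rho_0$ or $N$. Since $\rho\le\gamma$, taking $\gamma$ small makes $\rho$ small.

\begin{thm}\label{thm:embed}
Let $N$ be larger than a constant depending on $D_1,D_2$, and suppose that $g$ encodes an almost trivial set $H$ with margin $\rho_0$. From $M$ independent copies of $g$, and without knowing $H$, one can build in time $N\poly(M)$ a sampler for a distribution $P^*$ on $\{\pm1\}^V$, where $V\supset U$ and $|V|=O(NM^{12})$. The sampler takes time $\poly(M)$ per requested coordinate. With probability at least $1-1/N$ there is an Ising model $P$ on $V$ such that
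\begin{enumerate}
\item $P$ is within $e^{-M}$ of $P^*$ in total variation;
\item a target pair is an edge of $P$ if and only if it belongs to $H$;
\item $P\in\class$, where $\epsilon=\tau$ for the probability test and $\epsilon=\tau^2/2$ for the mutual information test.
\end{enumerate}
\end{thm}

We treat biased coins as exact. Rounding their biases to $M$ bits would change the outcome of any computation of length $\poly(N,M)$ with probability $o(1)$.

\subsection{The Main Nodes}

We call the elements of $U$ \emph{main nodes}. The groups $U_l$ with $l\in\cB$, and their nodes, are called \emph{strong}. The other main nodes are \emph{weak}. We define two distributions on $\{\pm1\}^U$.

The first, $F$, forces a separator of a target pair to contain a node of every strong group. Let $\nu\in(0,\frac14]$ be a constant, fixed in Lemma~\ref{lem:F} before $\gamma$ is chosen. Draw independent uniform signs $\eta_1,\eta_2$. Independently, draw signs $(\eta_l)_{l\in\cB}$ with probability proportional to $\prod_{l<l'}(1+\nu\eta_l\eta_{l'})$, and let $\eta_\cB$ be their sum. Given $\eta$, the main nodes are independent. A strong node $u\in U_l$ has
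\[
F(X_u=-1|\eta_l=1)=\nu,\qquad F(X_u=1|\eta_l=-1)=\nu^k.
\]
The noise is asymmetric so that a few nodes of $U_l$ nearly determine $\eta_l$ even when they disagree. A weak node has
\[
\E[X_u|\eta]=\rho^4\eta_\cB+\rho^3\cdot
\begin{cases}\eta_1&u\in U_1,\\ \eta_2&u\in U_2,\\ \eta_1+\eta_2&u\in U_l,\ l\in\cC.\end{cases}
\]

The second distribution, $Q$, carries the encoding. Draw $g$ and, independently, uniform signs $e_1,\dots,e_k$ conditioned on $\prod_le_l=1$. Given these, the main nodes are independent. A node $u\in U_1$ has mean $\gamma\rho_0e_1g_u$, and a node $u\in U_l$ with $l\ge2$ has mean $e_lg_u$. Finally, let
\[
\mu=(1-\lambda)F+\lambda Q,
\]
and draw independent \emph{patterns} $\xi^1,\dots,\xi^M$ from $\mu$. The Ising model will store these patterns.

\subsection{Registers and Relays}

The index of the current pattern is kept in sums of many spins, so that a few spins reveal almost nothing about it. For $z\in[M]$ and $t\in[M^3]$, let $W_{z,t}$ be a set of $2M$ new \emph{register nodes}, and let $W$ be the union of these sets. Put $s_{z,t}=\frac12\sum_{w\in W_{z,t}}x_w$, which is an integer. We say that $x_W$ \emph{has label $z$} if $s_{z,t}=1$ for all $t$ and all the other sums are zero. The polynomial
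\[
\Phi=\sum_zs_{z,1}(s_{z,1}-1)+\Big(\sum_zs_{z,1}-1\Big)^2+\sum_{z,t}(s_{z,t}-s_{z,1})^2
\]
vanishes if $x_W$ has a label and is at least $1$ otherwise. Define
\[
\Psi=2M^2\sum_zs_{z,1}\langle\xi^z,x_U\rangle-4NM^6\,\Phi.
\]
Expand $\Psi$ using $x_w^2=1$, and write $x_0=1$. Each nonconstant monomial has the form $x_wx_v$, with $w\in W$ and $v\in U\cup W\cup\{0\}$, $v\ne w$. The coefficients are integers. Their absolute values do not depend on the patterns and sum to $O(NM^{12})$.

For a monomial $x_wx_v$ with coefficient $a$, we add $|a|$ \emph{relay nodes}. Each such relay $y$ has \emph{endpoints} $w$ and $v$ and the linear form $\ell_y(x)=x_w+\mathrm{sign}(a)x_v$. Let $Y$ be the set of relays and $V=U\cup W\cup Y$. In all distributions below, the relays are independent given $x_{U\cup W}$, with
\begin{equation}\label{eq:relay}
\Pr(x_y|x_{U\cup W})=\tfrac12\big(1+\lambda x_y\ell_y(x)\big).
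\end{equation}
It remains to specify the law of $X_{U\cup W}$, which we do in two ways.
\begin{itemize}
\item Under $P^*$, we draw $Z$ uniformly from $[M]$, set $X_U=\xi^Z$, and draw $X_W$ uniformly among the configurations with label $Z$.
\item Under the idealized distribution $\tP$, we draw $X_U$ from $\mu$ and, independently, $X_W$ uniformly from $\{\pm1\}^W$.
\end{itemize}
Let $G_H$ be the graph on $V$ that joins each relay to its endpoints other than $0$, and joins all pairs of main nodes except the target pairs outside $H$.

\begin{prop}\label{prop:loose}
Suppose that $g$ encodes $H$ with margin $\rho_0$. If $(u,v)$ is an edge of $G_H$, then for every $S$ there is a $T$ with $\Gamma_{\tP}(u,v|S\cup T)\ge2\tau$. If it is not, there is an $S$ such that $\Theta_{\tP}(u,v|S\cup T)\le\tau/8$ for every $T$. Moreover, $\tP(x_R)=\Omega(1)$ whenever $|R|\le k$.
\end{prop}
\begin{proof}
This is proved in Appendix~\ref{app:loose}.
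\end{proof}

\begin{prop}\label{prop:ising}
Define $J$ by $\tanh2J=2\lambda$. For any patterns and any almost trivial $H$, there is an Ising model $P$ with graph $G_H$ that is within $e^{-M}$ of $P^*$ in total variation. Its edge coefficients lie in $\{\pm J,\pm2J\}$ and its external fields lie in $[-J,J]$.
\end{prop}
\begin{proof}
This is proved in Appendix~\ref{app:ising}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
The sampler stores the patterns and the forms $\ell_y$. For each sample it draws $Z$ and $X_W$, and it produces the other coordinates on request. Take $P$ from Proposition~\ref{prop:ising}. Claims 1 and 2 hold, and the coefficients are in the required range because $\epsilon\le\lambda\le J\le\frac12$.

By \eqref{eq:relay}, the law of any $k$ nodes is obtained from the law of at most $k$ main nodes and $2k$ register nodes, in the same way under $P^*$ and $\tP$. Under $P^*$ and given $Z$, any $2k$ register nodes are within $O(1/M)$ of uniform. Indeed, they are drawn without replacement from urns of $2M$ signs that sum to $0$ or $2$. The law of $X_U$ under $P^*$ is the empirical distribution of the patterns. By Hoeffding's inequality, each of its $O(N^k)$ marginal probabilities on at most $k$ nodes is within $\rho^9/\log N$ of that of $\mu$, except with probability $2e^{-2\log^2N}$. Hence, with probability at least $1-1/N$,
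\begin{equation}\label{eq:close}
|P(x_R)-\tP(x_R)|=O(\rho^9/\log N)\qquad\text{for all }|R|\le k\text{ and all }x_R.
\end{equation}
Since $\tP(x_R)=\Omega(1)$, passing from $\tP$ to $P$ changes $\Gamma$ and $\Theta$ by $O(\rho^9)\le\tau/8$. So Proposition~\ref{prop:loose} holds for $P$ with the bounds $\tau$ and $\tau/4$, and Lemma~\ref{lem:sandwich} gives claim 3.
\end{proof}

\section{Computational Complexity}\label{sec:time}

The next lemma writes a sparse formula into the moments of a random vector.

\begin{lem}\label{lem:pcp}
For all $C,\zeta>0$ there is a constant $\rho_1\in(0,1]$ with the following property. Let $\psi$ be a CNF formula with $m$ variables and at most $Cm$ clauses, with $m$ large. Split its variables into $k$ blocks, possibly empty, and write $x=(x^1,\dots,x^k)$. Then there are a set $\cA$ of at most $2^{\zeta m}$ advice strings and jointly random $\{0,1\}$-valued functions $g_0,\dots,g_k$ such that
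\[
\acc(x,a)=\rho_1^{-1}\,\E\Big[g_0(a)\prod_{l=1}^kg_l(x^l)\Big]
\]
always lies in $[0,\gamma]\cup\{1\}$, and $x$ satisfies $\psi$ if and only if $\acc(x,a)=1$ for some $a\in\cA$. The set $\cA$ can be listed in time $2^{\zeta m}\poly(m)$. The functions can be drawn and evaluated in time $\poly(m)$.
\end{lem}
\begin{proof}
This is proved in Appendix~\ref{app:pcp}.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:time}
Fix $D_1,D_2\ge0$, $\delta>0$, and either of the two tests.
\begin{enumerate}
\item Under $\forall\exists$-SETH, there is no constant $C_0$ and no algorithm that, given $\epsilon$, learns $\class$ in time $O(\epsilon^{-C_0}p^{D_1+D_2+2-\delta})$.
\item Under sparse $\forall\exists$-SETH, there is a constant $\epsilon>0$ such that no algorithm learns $\class$ in time $O(p^{D_1+D_2+2-\delta})$.
\item Under SETH, there is a constant $\epsilon>0$ such that no algorithm learns $\class$ in time $O(p^{\max(D_1,D_2)+2-\delta})$.
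\end{enumerate}
\end{thm}
\begin{proof}
If $D_2=0$, parts 1 and 2 follow from part 3, so in those parts we assume $D_2\ge1$. We may also assume $\delta<1$. Let $\kappa=k$ in parts 1 and 2, and $\kappa=D+2$ in part 3. Suppose the excluded algorithm exists. In parts 2 and 3 this means that one exists for each constant $\epsilon$, and we put $C_0=0$. Let $\zeta>0$ be small, and let $\phi$ be the input formula.

\emph{Step 1: encoding the formula.} In parts 1 and 2, take $\alpha=(D_1+2)/k$. Split the universal variables evenly among the first $D_1+2$ blocks, and the existential variables evenly among the rest. Write $\phi=\psi_1\vee\dots\vee\psi_L$, where each $\psi_t$ has $O(m)$ clauses. Here $L\le2^{\zeta m}$ in part 1, by sparsification, and $L=1$ in part 2.

For $l<k$, let $U_l$ be the set of assignments $x^l$ to block $l$. Let $U_k$ be the set of triples $(x^k,t,a)$, where $a$ is an advice string for $\psi_t$. To draw $g$, choose $t^*\in[L]$ uniformly and draw the functions of Lemma~\ref{lem:pcp} for $\psi_{t^*}$. Give the node $x^l$ the value $g_l(x^l)$. Give the node $(x^k,t,a)$ the value $g_0(a)g_k(x^k)$ if $t=t^*$, and $0$ otherwise. Then $f=(\rho_1/L)\acc(x,a)$, with $\acc$ taken for $\psi_t$. So $g$ encodes, with margin $\rho_1/L$, the set
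\[
H=\{(x^1,x^2):\ \forall (x^l)_{l\in\cB}\ \exists(x^l)_{l\in\cC}\ \ \phi(x)\}.
\]
The quantified formula is true if and only if $H=U_1\times U_2$.

In part 3, we sparsify and test each of the resulting formulas $\psi$ for satisfiability separately. If $D_2>D_1$, we use the construction above with $L=1$, leaving the blocks in $\cB$ empty and splitting the variables evenly among the other $\kappa$ blocks. The strong groups are then singletons, and $\psi$ is satisfiable if and only if $H\ne\emptyset$.

If $D_1\ge D_2$, we leave the blocks in $\cC$ empty instead, and attach the advice to $U_1$ rather than $U_k$. This gives a vector $g'$ whose moments are $\rho_1\acc$. With probability $\frac12$, let $g$ be $g'$ with its sign reversed on $U_1$. Otherwise let $g$ equal $\rho_1$ on $U_1$ and $1$ elsewhere. Now $f=\frac{\rho_1}2(1-\acc)$, which is either $0$ or at least $\rho_1/4$. So $g$ encodes a set $H$ with margin $\rho_1/4$, and $\psi$ is satisfiable if and only if $H\ne U_1\times U_2$.

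In all cases, the groups have size at most $N=\lceil2^{m/\kappa+2\zeta m+2}\rceil$. We must decide whether $H$ differs from a known set, which is $\emptyset$ or $U_1\times U_2$. Call the pairs on which they differ \emph{exceptional}.

\emph{Step 2: isolation.} For $l=1,2$, choose $a_l$ uniformly from $\{1,\dots,\lceil\log_2N\rceil+1\}$ and keep each node of $U_l$ independently with probability $2^{-a_l}$. The restriction of $g$ encodes the restriction of $H$. If $2^{a-1}\le t<2^a$, then exactly one of $t$ given nodes survives sampling at rate $2^{-a}$ with probability $t2^{-a}(1-2^{-a})^{t-1}\ge\frac18$. Apply this first to the nodes of $U_1$ that lie in an exceptional pair, and then to the exceptional partners of the survivor. If there is an exceptional pair, exactly one survives with probability $\Omega(\log^{-2}N)$. We perform $\lceil\log^3N\rceil$ independent trials, discarding those in which a group becomes empty.

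\emph{Step 3: running the learner.} For each trial, build the sampler of Theorem~\ref{thm:embed} and run the learner on $P^*$, stopping it at its time bound. Report whether its graph shows an exceptional pair. Suppose the trial has at most one exceptional pair. The learner reads $\poly(N,M)$ samples, and $\poly(N,M)e^{-M}=o(1)$. So the report is correct with probability at least $2/3-o(1)$. The majority of $\lceil\log^2N\rceil$ independent repetitions is then wrong with probability $N^{-\omega(1)}$.

We declare that an exceptional pair exists if some trial reports one. If none exists, every trial has none. If one exists, then with probability $1-o(1)$ some trial has exactly one. In both cases the answer is correct with probability $1-o(1)$.

\emph{Step 4: running time.} The margin is at least a constant times $2^{-\zeta m}$. Hence $M$ and $1/\epsilon$ are $2^{O(\zeta m)}$, and $p\le2^{m/\kappa+O(\zeta m)}$. For large $m$ the total time is
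\[
\big(N+\epsilon^{-C_0}p^{\kappa-\delta}\big)2^{O(\zeta m)}\le2^{(1-\delta/\kappa+O(\zeta))m},
\]
where the constant in $O(\zeta)$ depends only on $k$ and $C_0$. Choose $\zeta$ so that this is at most $2^{(1-\delta/(2\kappa))m}$. The saving does not depend on the clause width or the clause density, which contradicts the hypothesis. In parts 2 and 3 the margin does not depend on $m$, so for each width and density the learner is used with a constant $\epsilon$.
\end{proof}

In parts 2 and 3, $\epsilon$ is chosen after $D_1$. For the mutual information test this order is necessary, as the potential argument of \cite{Bresler,HKM} shows.

\begin{fact}
If $D_1\ge4(D_2+1)\log|\mathcal X|/\epsilon$, then the $(D_1,D_2,\epsilon)$-loosely connected MRFs for the mutual information test can be learned in time $O(p^{D_2+2}\log p)$.
\end{fact}
\begin{proof}
With $O(\log p)$ samples, all empirical tests $\hat I$ on at most $k$ nodes have error below $\epsilon/4$ with high probability \cite[Lemma 4.3]{WSN}. Fix $i$ and start with $S=\emptyset$. While some $j\notin S$ and $T$ have $\hat I(X_i;X_j|X_S,X_T)>\epsilon/2$, add $j$ and $T$ to $S$. By the chain rule each step raises $I(X_i;X_S)\le\log|\mathcal X|$ by at least $\epsilon/4$, so inductively $|S|\le D_1$. At the end, $S$ contains all neighbors of $i$ by Definition~\ref{def:loose}. By the same definition and the Markov property, $j\in S$ is a neighbor if and only if $\max_T\hat I(X_i;X_j|X_{S\setminus j},X_T)>\epsilon/2$.
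\end{proof}

\section{Number of Conditional Independence Tests}\label{sec:tests}

In this section $\Delta$ is the mutual information test, $\epsilon$ is a constant, and computation is free. The algorithm sees the MRF only through \emph{tests}. A test names $i$, $j$ and a set $R$ with $|R|\le D_1+D_2$. It is answered by an arbitrary number within $\epsilon/12$ of $I(X_i;X_j|X_R)$. CondST uses $\Theta(p^k)$ tests.

\subsection{Upper Bound}

\begin{thm}\label{thm:testsupper}
The graph of any $(D_1,D_2,\epsilon)$-loosely connected MRF can be found with $O(p^{\max(D_1,D_2)+2})$ tests.
\end{thm}
\begin{proof}
Let the \emph{candidates} be the empirical distributions of all lists of $n=O(\log p)$ points of $\mathcal X^V$. There are $e^{O(p\log p)}$ of them. By \cite[Lemma 4.3]{WSN}, one of them has all its test values within $\epsilon/12$ of the true values. We discard a candidate when one of its values differs from an answer by more than $\epsilon/6$, so this one is never discarded.

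For each test, let $\bar I$ be a median of its values over the remaining candidates. To decide a pair $(i,j)$, evaluate \eqref{eq:minmax} with $\bar I$ in place of $\Delta$, and perform one round of tests as follows.
\begin{itemize}
\item If the value is at most $\epsilon/2$, take a minimizing $S$ and test it with every $T$.
\item If the value exceeds $\epsilon/2$, test every $S$ with a $T$ that is maximizing for it.
\end{itemize}
A round has $O(p^D)$ tests. Suppose all its answers are within $\epsilon/6$ of the medians, so that the true values are within $\epsilon/4$ of the medians. In the first case the true value of \eqref{eq:minmax} is at most $3\epsilon/4$, so $(i,j)\notin E$. In the second case it exceeds $\epsilon/4$, so $(i,j)\in E$.

If instead some answer is more than $\epsilon/6$ from its median, at least half of the candidates are discarded, and we begin a new round for the same pair. The total number of rounds is $\binom p2+O(p\log p)$.
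\end{proof}

A test can be answered by $O(1)$ statistical queries of constant tolerance, one for each value of the variables involved. So the theorem also bounds the statistical query complexity of the problem.

\subsection{Lower Bound}

\begin{thm}\label{thm:testslower}
For all $D_1,D_2\ge0$ there is an $\epsilon>0$ such that, for infinitely many $p$, any randomized algorithm that finds the graph of every model in $\class$ with probability at least $2/3$ needs $p^{\max(D_1,D_2)+2}/(\log p)^{O(1)}$ tests.
\end{thm}
\begin{proof}
This is proved in Appendix~\ref{app:tests}.
\end{proof}

\appendix

\section{Loose Connectivity}\label{app:loose}

Put $\omega=8^{-k-2}$, so that $\tau/8=4\omega\rho^8$. For a set of nodes $R$, let $r(R)$ be the number of strong groups that $R$ misses.

\subsection{The Distributions $F$ and $\mu$}

\begin{lem}\label{lem:F}
The constant $\nu$ can be chosen so that the following holds for distinct $u,v\in U$, all $R\subset U\setminus\{u,v\}$ with $|R|\le k-2$, and all $x_R$.
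\begin{enumerate}
\item If $(u,v)$ is not a target pair, then $\Cov_F(X_u,X_v|x_R)\ge\rho^6/2$.
\item If $(u,v)$ is a target pair, then $|\theta_F(u,v;x_R)-r(R)\rho^8|\le\omega\rho^8+O(\rho^9)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\pi$ be the law of $\eta$ given only the strong coordinates of $x_R$. It depends only on the number of pluses and minuses seen in each strong group, so there are boundedly many cases. If a strong group $U_l$ shows $a$ pluses and $a'$ minuses, with $1\le a+a'\le k-2$, the likelihood ratio of $\eta_l=1$ to $\eta_l=-1$ is
\[
\frac{(1-\nu)^a\nu^{a'}}{\nu^{ka}(1-\nu^k)^{a'}}.
\]
As $\nu\to0$, this tends to $0$ if $a=0$ and to $\infty$ if $a\ge1$. The prior tends to the uniform distribution. Hence $\Var_\pi(\eta_\cB)\to r(R)$. We fix $\nu$ so that $|\Var_\pi(\eta_\cB)-r(R)|\le\omega$ in all cases.

Under $\pi$, the signs $\eta_1,\eta_2$ are still uniform and independent of everything else. The signs $(\eta_l)_{l\in\cB}$ form a ferromagnetic Ising model with external fields. Covariances in such models are nonnegative \cite{FKG}. Here they are positive: the odds ratio of $(\eta_l,\eta_{l'})$ is at least $1$ when the factor $1+\nu\eta_l\eta_{l'}$ is omitted, and that factor strictly increases it. So $\Cov_\pi(\eta_l,\eta_{l'})\ge c_0$ for all $l,l'\in\cB$, where $c_0>0$ is a constant.

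Given $x_R$, the covariance of $X_u$ and $X_v$ equals that of $\E[X_u|\eta]$ and $\E[X_v|\eta]$. For a strong node of $U_l$, this conditional mean is affine in $\eta_l$ with slope $1-\nu-\nu^k\ge\frac12$. For a weak node it is $O(\rho^3)$. Conditioning also on the weak coordinates of $x_R$ multiplies $\pi$ pointwise by $1+O(\rho^3)$. Therefore $\Cov_F(X_u,X_v|x_R)$ is
\begin{itemize}
\item at least $c_0/4-O(\rho^3)$ if both nodes are strong;
\item at least $c_0\rho^4/2-O(\rho^6)$ if exactly one is strong;
\item at least $\rho^6-O(\rho^9)$ for a non-target pair of weak nodes, since these share $\eta_1$ or $\eta_2$;
\item equal to $\rho^8\Var_\pi(\eta_\cB)+O(\rho^9)$ for a target pair.
\end{itemize}
The first three cases give claim 1. The last case and \eqref{eq:nearunif} give claim 2.
\end{proof}

Every marginal probability of $F$ on at most $k$ nodes is at least $\nu^{k^2}=\Omega(1)$. So $\mu=F\cdot(1+O(\lambda))$ on such marginals. For a weak node $u$ and $R\subset U\setminus\{u\}$ with $|R|<k$, it follows that
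\begin{equation}\label{eq:weak}
\mu(x_u,x_R)=\tfrac12\mu(x_R)(1+O(\rho^3)),
\end{equation}
because the same relation holds for $F$.

We write $f(i,j,R)$ for the moment in Definition~\ref{def:encode} if $\{i,j\}\cup R$ is a transversal, and put $f(i,j,R)=0$ otherwise.

\begin{lem}\label{lem:mu}
For a target pair $(i,j)$, a set $R\subset U\setminus\{i,j\}$ with $|R|\le k-2$, and any $x_R$,
\begin{equation}\label{eq:target}
\theta_\mu(i,j;x_R)=\rho^8\Big(r(R)+\chi\,\frac{f(i,j,R)}{\rho_0}+\mathrm{err}\Big),
\end{equation}
where $2^{2-k}\le|\chi|\le O(1)$ and $|\mathrm{err}|\le\omega+O(\gamma)$.
\end{lem}
\begin{proof}
For $R_1\subset R$, consider the moment $\E_Q[X_iX_j\prod_{u\in R_1}X_u]$. Because of the signs $e_l$, it vanishes unless the numbers of its nodes in the $k$ groups all have the same parity. If all are odd, the nodes form a transversal, so $R_1=R$ and the moment is $\gamma\rho_0f=\rho f/\rho_0$. If all are even, at least two of the nodes lie in $U_1$, and the moment is at most $(\gamma\rho_0)^2=\gamma\rho$ in absolute value. Expanding the indicator of $X_R=x_R$ as $2^{-|R|}\prod_{u\in R}(1+x_uX_u)$ gives
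\[
\sum_{x_i,x_j}x_ix_jQ(x_i,x_j,x_R)=\pm2^{-|R|}\rho\,\frac{f(i,j,R)}{\rho_0}+O(\gamma\rho).
\]
Since $F(x_i,x_j,x_R)=\frac14F(x_R)(1+O(\rho^3))$, we also have
\[
\log\mu(x_i,x_j,x_R)=\log F(x_i,x_j,x_R)-\lambda+\frac{4\lambda\,Q(x_i,x_j,x_R)}{F(x_R)}+O(\rho^{10}).
\]
Multiply by $x_ix_j/4$, sum over $x_i,x_j$, and apply Lemma~\ref{lem:F}. This yields \eqref{eq:target} with $|\chi|=2^{-|R|}/F(x_R)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:loose}}

Let $A\subset V$ with $|A|\le k$, and let $A'=A\setminus Y$. For a relay $y\in A$, put $m_y=\E_{\tP}[\ell_y(X)|x_{A'}]$. By \eqref{eq:relay},
\begin{equation}\label{eq:relayexp}
\tP(x_{A\cap Y}|x_{A'})=2^{-|A\cap Y|}\Big(1+\lambda\sum_{y\in A\cap Y}x_ym_y+O(\lambda^2)\Big).
\end{equation}
Hence $\tP(x_A)=\Omega(1)$, and
\begin{equation}\label{eq:logexp}
\log\tP(x_A)=\log\mu(x_{A\cap U})-|A\setminus U|\log2+\lambda\sum_{y\in A\cap Y}x_ym_y+O(\lambda^2).
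\end{equation}
The function $m_y$ is a signed sum of two terms, one for each endpoint $v$ of $y$. This term is
\begin{itemize}
\item[(a)] $x_v$, if $v\in A'\cup\{0\}$;
\item[(b)] $0$, if $v\in W\setminus A'$;
\item[(c)] $\E_\mu[X_v|x_{A\cap U}]$, if $v\in U\setminus A'$.
\end{itemize}
As $A$ contains $y$, we have $|A\cap U|<k$. By \eqref{eq:weak}, a term of type (c) is $O(\rho^3)$ when $v$ is weak. For any $v$, it changes by $O(\rho^3)$ when a weak coordinate of $x_{A\cap U}$ is flipped. We now go through all pairs, letting $A$ consist of the pair and $S\cup T$.

\emph{1. Two main nodes that are not a target pair.} This is an edge. Given $S$, take $T=\emptyset$. By \eqref{eq:logexp}, $\tP(x_A)=2^{-|A\setminus U|}F(x_{A\cap U})+O(\lambda)$. Under the distribution given by the first term, some $x_S$ has probability at least $2^{-k}$. By Lemma~\ref{lem:F} and \eqref{eq:cov}, $\Gamma_{\tP}\ge4^{-k}\rho^6/2-O(\rho^7)\ge2\tau$.

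\emph{2. A target pair $(i,j)$.} Terms of types (a) and (b) do not involve both $x_i$ and $x_j$. Terms of type (c) vary by $O(\rho^3)$ with these two coordinates. So the relays contribute $O(\rho^{10})$ to $\theta_{\tP}$. It follows that \eqref{eq:target} holds for $\theta_{\tP}(i,j;x_{S\cup T})$, with $R=(S\cup T)\cap U$ and $|\mathrm{err}|\le2\omega$.

Suppose $(i,j)\notin H$, and let $S$ be a tuple $b$ attaining the minimum in Definition~\ref{def:encode}. For every $T$ we have $r(R)=0$ and $|f(i,j,R)|\le\gamma\rho_0$. Thus $\Theta_{\tP}\le(2\omega+O(\gamma))\rho^8\le\tau/8$.

Suppose $(i,j)\in H$, and let $S$ be given. If $S$ misses a strong group, take $T=\emptyset$, so that $r(R)\ge1$ and $f(i,j,R)=0$. Otherwise $S$ is a tuple $b$, because there are $D_1$ strong groups. Then take $T=c$ with $|f(i,j,b,c)|\ge\rho_0$, and note that $r(R)=0$. In both cases
\[
|\theta_{\tP}(i,j;x_{S\cup T})|\ge(2^{2-k}-2\omega)\rho^8\ge2^{1-k}\rho^8\qquad\text{for all }x_{S\cup T}.
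\]
By \eqref{eq:weak} and \eqref{eq:logexp}, the conditional probabilities of $(x_i,x_j)$ are $\frac14(1+O(\rho^3))$. So by \eqref{eq:nearunif} the conditional covariance is at least $2^{-k}\rho^8$ in absolute value. Taking the most likely $x_{S\cup T}$ gives $\Gamma_{\tP}\ge8^{-k}\rho^8=2\tau$.

\emph{3. Two relays, or a register node and another node of $U\cup W$.} This is a non-edge. Take $S=\emptyset$. A relay $y$ occurs in \eqref{eq:logexp} only through $\lambda x_ym_y$, and a register node $w$ only through terms $\pm\lambda x_yx_w$. So no term other than the error involves both nodes, and $\Theta_{\tP}=O(\lambda^2)\le\tau/8$.

\emph{4. A relay $y$ and a node $v\in U\cup W$ that is not one of its endpoints.} This is a non-edge. At most one endpoint of $y$ is a main node. If $y$ has a strong endpoint $u$, then $D_1\ge1$ and we take $S=\{u\}$. In that case $m_y$ does not depend on $x_v$. Otherwise take $S=\emptyset$. Then $m_y$ can depend on $x_v$ only through a term of type (c) for a weak endpoint, which is $O(\rho^3)$. In both cases $\Theta_{\tP}=O(\rho^{10})\le\tau/8$ for every $T$.

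\emph{5. A relay $y$ and an endpoint $v\ne0$.} This is an edge. Given $S$, take $T=\emptyset$. One of the two endpoints of $y$ is a register node, so $m_y$ is $\pm x_v$ plus a term that does not involve $x_v$. Hence $|\theta_{\tP}|=\lambda+O(\lambda^2)$. By \eqref{eq:cov}, $\Gamma_{\tP}=\Omega(\rho^7)\ge2\tau$. \qed

\section{Realization as an Ising Model}\label{app:ising}

We prove Proposition~\ref{prop:ising}. The relays create a strong effective interaction that stores the patterns. The edges between main nodes are then added so that they leave the distribution almost unchanged.

\subsection{The Coefficients}

For each relay $y$, we put the term $Jx_y\ell_y(x)$ in the exponent. Since $\ell_y\in\{0,\pm2\}$, we have $\tanh(J\ell_y)=\lambda\ell_y$, so \eqref{eq:relay} holds. If $\ell_y=x_w\pm x_v$, summing over $x_y$ gives $2\cosh(J\ell_y)\propto\exp(\pm\beta x_wx_v)$, where
\[
\beta=\tfrac12\log\cosh2J=-\tfrac14\log(1-4\lambda^2)\in[\lambda^2,1].
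\]
Summing over all relays therefore gives a factor proportional to $e^{\beta\Psi}$. Note that $\beta M\ge\log^4N$.

Next we choose signs $\sigma\in\{\pm1\}^U$ such that
\begin{equation}\label{eq:disc}
\Big|\sum_{u\in U_l}\sigma_u\xi^z_u\Big|\le M\qquad\text{for all }l\text{ and }z.
\end{equation}
For each $l$, take a vertex of the polytope of all $\sigma\in[-1,1]^{U_l}$ for which these $M$ sums vanish. A vertex has at most $M$ coordinates in $(-1,1)$, and rounding them to a nearest sign gives \eqref{eq:disc}.

If $H$ misses at most one target pair, let $\mathcal K=\{U\}$ and let $H_0$ be the complement of $H$. Otherwise $|H|\le1$, and we let $\mathcal K=\{U\setminus U_1,\,U\setminus U_2\}$ and $H_0=H$. Define
\[
\Xi(x_U)=-\frac J2\sum_{K\in\mathcal K}\Big(\sum_{u\in K}\sigma_ux_u\Big)^2+J\sum_{(i,j)\in H_0}\sigma_i\sigma_jx_ix_j.
\]
The coefficient of $x_ux_v$ in $\Xi$ is zero for target pairs outside $H$. It lies in $\{\pm J,\pm2J\}$ for all other pairs of main nodes. We have $\Xi\le J$ everywhere, and $|\Xi(\xi^z)|=O(JM^2)$ by \eqref{eq:disc}. Bounding each term $-t^2$ by its tangent line at $\xi^z$ gives
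\begin{equation}\label{eq:tangent}
\Xi(x_U)-\Xi(\xi^z)\le O(M)\,d(x_U,\xi^z),
\end{equation}
where $d$ is the Hamming distance. The Ising model is
\[
P(x)\propto\exp\Big(J\sum_{y\in Y}x_y\ell_y(x)+\Xi(x_U)-M^{-3}\sum_{z,t}\Xi(\xi^z)\,s_{z,t}\Big).
\]
Its graph is $G_H$. The external field is $0$ at a main node, and $0$ or $\pm J$ at a relay. At a register node its absolute value is $O(J/M)\le J$.

\subsection{The Distance to $P^*$}

The marginal of $P$ on $U\cup W$ is proportional to $e^{\mathcal E}$, where
\[
\mathcal E=\beta\Psi+\Xi(x_U)-M^{-3}\sum_{z,t}\Xi(\xi^z)\,s_{z,t}.
\]
Call $x_{U\cup W}$ \emph{good} if $x_W$ has a label $z$ and $x_U=\xi^z$. Put $\mathcal E_0=2\beta M^2|U|\ge0$. If $x_W$ has label $z$ and $d=d(x_U,\xi^z)$, then
\[
\mathcal E=\mathcal E_0-4\beta M^2d+\Xi(x_U)-\Xi(\xi^z).
\]
So every good configuration has weight $e^{\mathcal E_0}$. By symmetry, each label has the same number of configurations. Hence $P$ conditioned on the good set is exactly $P^*$.

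By \eqref{eq:tangent} and $\beta M\ge\log^4N$, the last display is at most $\mathcal E_0-2Md$ for large $N$. The labelled configurations that are not good thus have total weight at most
\[
(1+e^{-2M})^{kN}-1\le e^{-M}/2
\]
times the weight of the good set.

If $x_W$ has no label, then $\Phi\ge1$. Using $|s_{z,t}|\le M$, we get
\[
\mathcal E\le O(NM^4)-4\beta NM^6\le-3NM^5.
\]
There are at most $2^{kN+2M^5}\le e^{NM^5}$ configurations. So the unlabelled ones have total weight at most $e^{-2NM^5}\le e^{-M}/2$, while the good set has weight at least $1$. Altogether the good set has probability at least $1-e^{-M}$. \qed

\section{Encoding a Formula}\label{app:pcp}

\subsection{Algebraic Geometry Codes}

Let $q>4k$ be a prime and $\mathbb F=\mathbb F_{q^2}$. For each $h\ge1$, the tower of Garcia and Stichtenoth \cite{GS} contains a function field over $\mathbb F$ of genus at most $q^h$, with a rational place $P_\infty$ and $\ell=(q-1)q^h$ other rational places. Let $\mathcal L\subset\mathbb F^\ell$ be the code obtained by evaluating, at these places, the functions whose only pole is at $P_\infty$ and has order at most $\lfloor\ell/(2k)\rfloor$. A generator matrix can be computed in time $\poly(\ell)$ \cite{Shum}. By the Riemann--Roch theorem,
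\[
s=\dim\mathcal L\ge\frac{\ell}{2k}-\frac\ell{q-1}\ge\frac\ell{4k}.
\]
Let $\mathcal L'$ be the span of the coordinatewise products of $k$ words of $\mathcal L$. Its words come from functions with pole order at most $\ell/2$. So distinct words of $\mathcal L'$ differ in at least half of the positions. By Gaussian elimination we find a set $I$ of $s$ positions and a linear map $\mathrm{Enc}:\mathbb F^I\to\mathcal L$ with $\mathrm{Enc}(v)|_I=v$.

\subsection{Proof of Lemma~\ref{lem:pcp}}

Choose $h$ so that $m/q^2<\ell\le m/q$. Let $B=\lceil Cm/((q-1)s)\rceil$. Then $B\ell\le(4kC+1)m/(q-1)$, so $B$ is bounded in terms of $q$, $k$ and $C$. Let $\cA$ be the set of $B$-tuples of words of $\mathcal L'$ that vanish on $I$. For a large enough constant $q$, we have $|\cA|\le q^{2B\ell}\le2^{\zeta m}$.

Place the clauses in distinct cells of the array $[B]\times[q-1]\times I$. For an assignment $x^l$ to block $l$, let $v_l$ be the array with a $1$ in the cell of each clause that has no literal made true by $x^l$, and $0$ in all other cells. For $b\in[B]$, define
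\[
a_b(x)=\sum_{t=1}^{q-1}\ \prod_{l=1}^k\mathrm{Enc}\big(v_l(b,t,\cdot)\big)\in\mathcal L'.
\]
At a position of $I$, this word counts the violated clauses among at most $q-1$ clauses. The count is less than the characteristic of $\mathbb F$. Hence $a(x)=(a_1(x),\dots,a_B(x))$ belongs to $\cA$ if and only if $x$ satisfies $\psi$.

Draw $\lceil\log_2(1/\gamma)\rceil$ independent uniform positions. The \emph{message} of $x^l$ consists of the symbols of all the words $\mathrm{Enc}(v_l(b,t,\cdot))$ at these positions. After padding, the messages lie in a set $\Sigma$ whose size does not depend on $m$ or $\psi$. The $k$ messages determine $a(x)$ at the chosen positions.

Now draw $k$ independent uniform guesses from $\Sigma$. Let $g_l(x^l)$ indicate that the $l$th guess is the message of $x^l$. Let $g_0(a)$ indicate that $a$ agrees, at the chosen positions, with the values computed from the guesses. With $\rho_1=|\Sigma|^{-k}$, the quantity $\acc(x,a)$ is the probability that $a$ and $a(x)$ agree at the chosen positions. This is $1$ if $a=a(x)$, and at most $\gamma$ otherwise. \qed

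\section{Lower Bound on the Number of Tests}\label{app:tests}

We prove Theorem~\ref{thm:testslower}. Let all groups have size $N$. Put $\mathcal J=\{1,2\}\cup\cC$ if $D_2>D_1$, and $\mathcal J=\{1,2\}\cup\cB$ otherwise. A \emph{secret} $u^*$ consists of one node from each group $U_l$ with $l\in\mathcal J$, so there are $N^{D+2}$ secrets.

The \emph{null} vector $g$ has independent uniform signs on the groups in $\mathcal J$ and equals $1$ elsewhere. The vector \emph{planted} at $u^*$ is the null vector conditioned on $\prod_{u\in u^*}g_u=-1$. If $D_1\ge D_2$, we further replace either vector by the all-ones vector with probability $\frac12$.

When $D_2>D_1$, the null vector has $f=0$, and planting changes $f$ to $-1$ on the transversals that contain $u^*$. When $D_1\ge D_2$, the null vector has $f=\frac12$, and planting changes $f$ to $0$ on those transversals. In both cases the null and planted vectors encode almost trivial sets with margin $\frac12$, and these sets differ at the target pair in $u^*$. The two vectors have the same law on any set of nodes that does not contain $u^*$.

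For the null vector and for each planted vector, fix an Ising model from Theorem~\ref{thm:embed} that satisfies \eqref{eq:close}. These models lie in $\class$ for a constant $\epsilon=\Theta(\rho^{16})$. They have the same $p=O(N\log^{48}N)$ nodes and the same relay endpoints. The signs in the forms $\ell_y$ may differ between them, and we next check that the tests cannot detect this.

Use the notation of \eqref{eq:relayexp}, and write $\Ent$ for entropy. A second order expansion of the entropy around the uniform distribution gives, for $|A|\le k$,
\[
\Ent_{\tP}(X_A)=\Ent_{\tP}(X_{A'})+|A\cap Y|\log2-\frac{\lambda^2}2\sum_{y\in A\cap Y}\E[m_y^2]+O(\lambda^3).
\]
One of the two terms of $m_y$ belongs to a register node. It is either zero or a uniform sign independent of the other term. So $\E[m_y^2]$ does not depend on the sign in $\ell_y$. Let $\bar A$ be the set of main nodes that lie in $A$ or are endpoints of relays in $A$. Then $|\bar A|\le k$, and the law of $g$ on $\bar A$ determines $\Ent_{\tP}(X_A)$ up to $O(\lambda^3)$.

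A test on the node set $A$ is a signed sum of four entropies of subsets of $A$. Suppose $u^*\not\subset\bar A$. By \eqref{eq:close}, its values in the null model and in the model planted at $u^*$ differ by $O(\rho^{21})+O(1/\log N)$. This is less than $\epsilon/12$ when $\gamma$ is small and $N$ is large. So the exact null value is an admissible answer in the planted model.

Let the oracle give the null value whenever $u^*\not\subset\bar A$, and the true value otherwise. Each set $\bar A$ contains at most $2^k$ secrets. Consider an algorithm that makes at most $N^{D+2}/(10\cdot2^k)$ tests, and choose $u^*$ uniformly. With probability at least $0.9$, the algorithm receives the same answers as in the null model. If it is correct on the null model, it therefore outputs the null graph with probability at least $2/3-0.1>1/3$. So it fails on some planted model. \qed

\end{document}
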